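\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\DID}{DID}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\DD}{\mathbb D}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1}}

\title{What Does It Cost to Make Firm Effects Add Up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

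\begin{document}
\maketitle

\begin{abstract}
\noindent Estimates of firm effects assign one number to each firm, so the implied wage gains add up along every chain of moves. The wage changes of actual movers need not add up, and recent work proposes estimating each gain separately. We ask how much accuracy is lost by insisting on one number per firm. Suppose that average causal effects are additive, that each difference-in-differences is biased by at most $\eps$, and that mean wage changes have independent Gaussian errors with known standard deviations of at most $\sigma$. The effect of any one observed move can then be estimated with error of order $\eps+\sigma$. We show that, over mobility networks with $K$ firms, the best guarantee for estimates that add up is of exact order
\[
\eps+\sigma+(\eps\sigma^2\log K)^{1/3}.
\]
Neither bias nor noise alone makes adding up costly, but together they do. A two-step regression, with weights that depend on the first-step residuals, attains this rate. For linear estimators the exact order is $\sigma+\eps\log K$. If the errors may be arbitrarily correlated, the cube root of $\log K$ becomes a square root.
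\end{abstract}

\section{Introduction}

The regression of \citet{AKM}, known as AKM, summarizes the wage changes of movers by a single number for each firm. Much of its appeal comes from that format. The numbers can be ranked, averaged by industry, or handed to other researchers, and the implied gain from moving between two firms always equals the sum of the gains from moving through a third.

\citet{HLMSW} show what this format demands of the data. Once adjusted for the wage growth of stayers, AKM contrasts reproduce the difference-in-differences (DID) of every observed move only if the DIDs sum to zero around every cycle of the mobility network. They reject this condition in Italian data and offer two responses. One is a restricted path estimator, which selects chains of mobility separately for each pair of firms. The other is to let the identifying assumptions fail by a bounded amount.\footnote{Cycle restrictions and bounds on the magnitude of selection are also discussed by \citet{Kline}. \citet{KP} bound firm effects by restricting the sign of selection.} Estimates built pair by pair, however, generally do not add up, so they cannot be reported as firm effects.

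This paper asks what it costs to keep the format when the violations are bounded. We divide the question in three. First, how accurately can a single vector of firm effects measure the effect of every observed move? Second, can a regression achieve that accuracy? Third, how does the answer change if the estimator must be linear, or if the sampling errors are correlated?

Our main result answers the first question. Let $\eps$ bound the bias of each DID, and let $\sigma$ bound the standard error of each mean wage change. We take these errors to be independent and Gaussian. The sample DID has root mean squared error (RMSE) of order $\eps+\sigma$. For estimates that add up, the best guarantee over networks with $K$ firms is of order $\eps+\sigma+(\eps\sigma^2\log K)^{1/3}$. The upper and lower bounds match up to universal constants for all $K$, $\eps$ and $\sigma$. When bias and noise are comparable, adding up therefore multiplies the worst-case error by a factor of order $(\log K)^{1/3}$. This happens even though the true effects themselves add up.

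The answer to the second question is yes. One regresses mean wage changes on origin and destination indicators, computes weights from the residuals, and runs the regression again. The weights come from a least favorable prior. The main work is to prove that weighted least squares fits well under any weights that respond slowly to the cycle sums in the data.

Turning to the third question, we show that the exact order for linear estimators is $\sigma+\eps\log K$. This class contains AKM, every fixed reweighting of it, and every system of fixed path averages that adds up. We also show that under arbitrary known correlation, with $\eps$ and $\sigma$ fixed, the exact order for unrestricted estimators is $\sigma\sqrt{\log K}$. The cube root thus requires both a nonlinear estimator and a restriction on dependence.

The closest earlier results treat one source of error or one target at a time. Without bias, least squares is efficient for all contrasts at once, and \citet{JW} and \citet{CXY} relate its precision to the network. Without noise, an unbiased linear estimator that adds up is what computer scientists call a linear oblivious routing, and its worst-case bias is $\eps$ times the $\ell_1$ competitive ratio. A ratio of order $\log K$ is attainable \citep{ER}. \citet{GHRS} recently attained it with a single electrical network, that is, with a single weighted regression, using an inequality of \citet{GNS}. Our upper bound for linear estimators is a modest extension of their argument, and we include it as a benchmark. With both bias and noise but only one linear target, linear estimators are nearly minimax \citep{Donoho}; see \citet{AK} for inference under bounded misspecification. Whether one estimate can serve many targets is the plug-in question of \citet{BR}. When $\eps$ and $\sigma$ are comparable, the routing results give a cost of adding up of order at most $\log K$, and a union bound gives $\sqrt{\log K}$. We know of no earlier improvement on the latter, and of no earlier lower bound that covers nonlinear estimators.

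Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} gives the rate, describes the difficult networks, and constructs the estimator. Section~\ref{sec:variants} treats linear estimators and correlated errors. Proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Mobility network.} There are $K\ge2$ firms and two periods. Let $\cE$ be the set of \emph{supported moves}, the pairs $(o,d)$ with $o\ne d$ such that some worker moves from $o$ to $d$. Every firm has stayers, so the set of occupied \emph{cells} is $\cS:=\cE\cup\{(o,o):1\le o\le K\}$. A \emph{signed path} is a chain of supported moves, each traversed forward or backward. We assume that any two firms $j,k$ are joined by a signed path, and write $\dist(j,k)$ for the least number of steps in one. The incidence matrix $\DD$ is defined by $(\DD a)_{od}:=a_d-a_o$ for $(o,d)\in\cE$. It has rank $K-1$. We condition on mobility throughout, and logarithms are natural.

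\medskip\noindent{\bf Model.} Let $y_{od}$ be the sample mean wage change in cell $(o,d)$.

\begin{assumption}\label{ass:model}
The cell means satisfy
\begin{equation}\label{eq:model}
y_{od}=t_o+a_d-a_o+b_{od}+z_{od},\qquad (o,d)\in\cS,
\end{equation}
where:
\begin{enumerate}[(i)]
\item the stayer trends $t\in\RR^K$ and firm effects $a\in\RR^K$ are unrestricted, and the bias $b$ lies in $B:=\{b\in\RR^{\cS}:\|b\|_\infty\le\eps,\ b_{oo}=0\text{ for all }o\}$ for a known $\eps\ge0$;
\item $z\sim N(0,\Sigma)$, where $\Sigma$ is a known diagonal matrix with diagonal entries in $(0,\sigma^2]$.
\end{enumerate}
\end{assumption}

The sample DID is $\widehat{\DID}(o,d):=y_{od}-y_{oo}$, and its mean is $a_d-a_o+b_{od}$. Part (i) comes from the uniform relaxation in \citet[Section~8.2]{HLMSW}. Additivity is maintained, $a_d-a_o$ is the average causal effect of the move, and $\eps$ is the sum of their tolerances for exogeneity and for common trends. In part (ii), independence reflects the fact that different cells contain different workers. DIDs with a common origin remain correlated. Normality is a substantive restriction when cells are small. We call $(\cE,\Sigma)$ a \emph{design}.

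\medskip\noindent{\bf Estimates that add up.} Pairwise estimates $\widehat g_{jk}$ \emph{add up} if $\widehat g_{jk}=\widehat g_{jl}+\widehat g_{lk}$ for all $j,k,l$. This is the same as $\widehat g_{jk}=\widehat a_k-\widehat a_j$ for some vector $\widehat a$. An \emph{estimator} is any measurable map $y\mapsto\widehat a\in\RR^K$, which may depend on the design and on $\eps$. Its risk is
\begin{equation}\label{eq:risk}
R(\widehat a):=\max_{(o,d)\in\cE}\ \sup_{t,a,b}\ \Bigl(E\bigl[\{\widehat a_d-\widehat a_o-(a_d-a_o)\}^2\bigr]\Bigr)^{1/2}.
\end{equation}
By Minkowski's inequality, $R(\widehat a)$ is also the smallest number such that, for all firms $j,k$ and all parameters, the RMSE of $\widehat a_k-\widehat a_j$ is at most $R(\widehat a)\dist(j,k)$. Our object of study is
\[
R_K(\eps,\sigma):=\sup_{\text{designs with $K$ firms}}\ \inf_{\widehat a}\ R(\widehat a).
\]

\medskip\noindent{\bf Pairwise benchmark.} Let $r_{jk}$ be the minimax RMSE for the single contrast $a_k-a_j$. Then
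\begin{equation}\label{eq:benchmark}
\eps\dist(j,k)\ \le\ r_{jk}\ \le\ (\eps^2+2\sigma^2)^{1/2}\dist(j,k).
\end{equation}
The upper bound holds for the simplest restricted path estimator, the signed sum of sample DIDs along a shortest path. For the lower bound, the two parameters $a=\pm\eps\dist(j,\cdot)$, each with $t=0$ and with $b=-\DD a$ on $\cE$, generate the same distribution of the data.

\section{The Cost of Adding Up}\label{sec:main}

\subsection{A cube-root law}

The number of firms plays no role in \eqref{eq:benchmark}. It matters once the estimates must add up.

\begin{theorem}[cost of adding up]\label{thm:main}
Suppose Assumption~\ref{ass:model} holds, and let $\Psi:=\eps+\sigma+(\eps\sigma^2\log K)^{1/3}$. For all $K\ge2$, $\eps\ge0$ and $\sigma>0$,
\[
\Psi/15\ \le\ R_K(\eps,\sigma)\ \le\ 200\,\Psi .
\]
\end{theorem}

We have not tried to optimize the constants. The theorem has two immediate implications. The first is that adding up costs only a constant factor when $\eps\log K\lesssim\sigma$ or $\sigma\sqrt{\log K}\lesssim\eps$. Between these regimes the third term in $\Psi$ dominates. The second concerns all pairs of firms, including those without a direct move. Let $\eps=\sigma$. By \eqref{eq:benchmark}, every network has an estimator whose RMSE for each pair is $O((\log K)^{1/3})$ times that pair's own minimax RMSE. On some networks no estimator improves on this order.

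It matters that \eqref{eq:risk} gives a guarantee for each move. If squared errors are first averaged over moves with fixed weights, there is no cost. The weighted least squares fit to the DIDs is then a projection, so its average mean squared error is at most $\eps^2+2\sigma^2$. The difficulty in \eqref{eq:risk} is that the most damaging pattern of biases differs from one move to the next.

\subsection{Which networks are difficult?}

The next result bounds the risk on a given network. For $g\in\{1,2,\ldots,\infty\}$, let $N_g$ be the number of supported moves $(o,d)$ such that every signed path from $o$ to $d$ avoiding that move has at least $g$ steps. Let $\Delta$ be the largest number of supported moves that involve any one firm.

\begin{proposition}[bounds for a given network]\label{prop:network}
Suppose Assumption~\ref{ass:model} holds.
\begin{enumerate}[(i)]
\item If every mover cell has variance $\sigma^2$, then for every estimator and every $g$,
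\[
R(\widehat a)\ge\frac12\min\Bigl\{g\eps,\ \sigma\sqrt{\log\bigl(1+N_g/(K-1)\bigr)}\Bigr\},
\]
where the first entry of the minimum is omitted if $g=\infty$.
\item For every design,
\[
\inf_{\widehat a}R(\widehat a)\le\min\Bigl\{3(\eps+\sigma)\max_{j,k}\dist(j,k),\ \ 4\eps+11\sigma\sqrt{\log(2\Delta)}\Bigr\}.
\]
\end{enumerate}
\end{proposition}

To interpret part (i), consider a move whose DID disagrees with all indirect paths. The disagreement may be noise in the direct move. It may also be bias of up to $g\eps$ that has accumulated along the indirect paths. To guard against the second possibility, an estimator must follow the direct move. But noise alone produces more than $K$ disagreements of order $\sigma\sqrt{\log(N_g/K)}$ when $N_g/K$ is large, and $K$ numbers cannot follow them all.

\begin{example}\label{ex:regular}
Let $\eps=\sigma$ and let every mover cell have variance $\sigma^2$. Suppose each firm is involved in $\Delta\ge3$ moves, and that the shortest cycle and the diameter both have length of order $\log K/\log\Delta$. The graphs of \citet{LPS} have this property. The two parts of Proposition~\ref{prop:network} then match, and the minimax risk is of order
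\[
\sigma\min\Bigl\{\sqrt{\log\Delta},\ \frac{\log K}{\log\Delta}\Bigr\}.
\]
Sparse networks have few moves to reconcile, and dense networks have short indirect paths. The risk peaks in between, where $\log\Delta$ is of order $(\log K)^{2/3}$.
\end{example}

The example explains the exponent. It does not give the upper bound in Theorem~\ref{thm:main}, since a network can have both very large degrees and a very large diameter.

\subsection{A regression that attains the rate}\label{sec:estimator}

Write \eqref{eq:model} as
\begin{equation}\label{eq:twoway}
y=X\xi+b+z,\qquad (X\xi)_{od}:=\xi_{d^+}-\xi_{o^-},
\end{equation}
where $\xi\in\RR^{2K}$ has destination entries $\xi_{d^+}=a_d$ and origin entries $\xi_{o^-}=a_o-t_o$. This is the regression with origin and destination effects in \citet[Appendix~B]{HLMSW}. Let
\[
Q:=I-X(X'\Sigma^{-1}X)^{+}X'\Sigma^{-1},\qquad \rho:=Qy,
\]
so that $\rho$ is the generalized least squares residual. Its distribution depends on the parameters only through $b$. Relative to $b=0$, it has density
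\[
\Lambda_b(\rho):=\exp\bigl(b'\Sigma^{-1}\rho-\tfrac12\,b'\Sigma^{-1}Qb\bigr).
\]

\begin{definition}[two-step regression]\label{def:twostep}
Let $\nu$ be a probability measure on $\cS\times B$ that gives positive mass to $\{c\}\times B$ for each cell $c$. First compute $\rho$ and the weights
\[
p^\nu_c(\rho):=\int_B\Lambda_b(\rho)\,\nu(\{c\}\times db),\qquad c\in\cS .
\]
Then let $\widehat\xi$ minimize $\sum_cp^\nu_c(\rho)\{y_c-(X\xi)_c\}^2$ subject to $\xi_{1^+}=0$, and set $\widehat a^\nu_k:=\widehat\xi_{k^+}$.
\end{definition}

One can think of $\nu$ as a joint prior on the cell at which the estimator will be judged and on the biases. The weights are then proportional to the posterior probabilities of the cells.

\begin{theorem}[attainment]\label{thm:attain}
Suppose Assumption~\ref{ass:model} holds. For every design there is a measure $\nu$, depending only on the design and on $\eps$, such that $R(\widehat a^\nu)\le200\,\Psi$.
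\end{theorem}

The measure $\nu$ maximizes an explicit concave function, given in \eqref{eq:J}. We do not have a polynomial-time method for finding it.

The proof uses one property of posterior weights. Because the biases are bounded, shifting the data along a short cycle cannot change the weights very much. Vectors $f\in\ker X'$ are the combinations of such cycles, and they satisfy $Q\Sigma f=\Sigma f$.

\begin{definition}[stable weights]
A measurable map $p:\im Q\to(0,\infty)^{\cS}$ is \emph{stable} if
\[
p_c(\rho+\Sigma f)\le e^{\eps\|f\|_1}p_c(\rho)\qquad\text{for all }c\in\cS,\ \rho\in\im Q,\ f\in\ker X'.
\]
\end{definition}

\begin{lemma}[fit under stable weights]\label{lem:key}
Suppose Assumption~\ref{ass:model} holds. Let $n:=2K$, let $H$ be an integer with $1\le H\le\log n$, and let
\[
\gamma:=9\eps H+10\sigma\sqrt{(\log n)/H}.
\]
For stable $p$, define
\[
V(\rho):=\min_{r\in\rho+\im X}\ \frac{\sum_cp_c(\rho)\,r_c^2}{\sum_cp_c(\rho)} .
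\]
Then $E[V(\rho)]\le3\gamma^2$ for every $b\in B$.
\end{lemma}

Arbitrary data-dependent weights could single out a cycle on which every error is of order $\sigma\sqrt{\log K}$, and no regression would fit that cycle. Stability limits this kind of selection on cycles of up to about $H$ steps, at a cost of order $\eps H$. A longer cycle can be cut into pieces of about $H$ steps, and each piece can be compared with a fixed path between its endpoints. There are at most $n^2$ fixed paths. By independence, their errors are all of order at most $\sigma\sqrt{H\log n}$, or $\sigma\sqrt{(\log n)/H}$ per step. Balancing the two terms gives the cube root.

\section{Linear Estimators and Correlated Errors}\label{sec:variants}

\subsection{Linear estimators}

Call $\widehat a$ \emph{linear} if it is an affine function of $y$. The adjusted AKM estimator of \citet{HLMSW} is linear. A standard example from the study of electrical flows \citep[see][]{SRS} shows that its risk can be polynomial in $K$.

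\begin{example}
Join firms $1$ and $2$ by a direct link and by $q\ge2$ disjoint routes of $q$ links each, so that $K=q^2-q+2$. Let one worker cross each link in each direction. Since flows are balanced, the time trend is orthogonal to the firm regressors, and the adjusted AKM estimator is the least squares fit of $\DD a$ to the DIDs. Its contrast between firms $1$ and $2$ puts weight $1/2$ on the direct link and $1/(2q)$ on each route. Let $b=\eps$ on moves heading toward firm $2$ and $b=-\eps$ on the reverse moves. The bias of the contrast is $\eps(q+1)/2\ge\eps\sqrt K/2$.
\end{example}

Fixed weights can remove most of this loss, but they cannot reach the rate in Theorem~\ref{thm:main}. Define $R_K^{\rm lin}$ as $R_K$, with the infimum restricted to linear estimators.

\begin{theorem}[linear estimators]\label{thm:linear}
Suppose Assumption~\ref{ass:model} holds. For all $K\ge2$, $\eps\ge0$ and $\sigma>0$,
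\[
(\sigma+\eps\log K)/10\ \le\ R_K^{\rm lin}(\eps,\sigma)\ \le\ 12(\sigma+\eps\log K).
\]
The upper bound is attained by estimating \eqref{eq:twoway} with weights that do not depend on $y$.
\end{theorem}

The upper bound does not use normality. For large $K$, a comparison with Theorem~\ref{thm:main} shows that fixed weights are rate optimal precisely when $\eps\log K\lesssim\sigma$. The sample in \citet[Section~8.3]{HLMSW} lies near this boundary. It has $4{,}549$ firms, a smallest feasible uniform tolerance of $0.0254$, and an average DID variance of $0.0365$. These figures suggest $\eps\log K\approx0.21$ and $\sigma\approx0.19$. Given the size of our constants, this comparison is only a rough guide.

\subsection{Correlated errors}

Common shocks can make errors correlated across cells. Define $R_K^{\rm dep}$ as $R_K$, but let a design specify any known positive semidefinite $\Sigma$ with diagonal entries at most $\sigma^2$.

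\begin{theorem}[correlated errors]\label{thm:dep}
Let $\eps,\sigma>0$. There is a number $K_0$, depending only on $\sigma/\eps$, such that for all $K\ge K_0$,
\[
\tfrac16\,\sigma\sqrt{\log K}\ \le\ R_K^{\rm dep}(\eps,\sigma)\ \le\ 2\eps+13\,\sigma\sqrt{\log K}.
\]
The upper bound is attained by minimizing $\max_{(o,d)\in\cE}|\widehat{\DID}(o,d)-(a_d-a_o)|$ over $a$.
\end{theorem}

This estimator finds the smallest uniform relaxation that fits the sample DIDs, and its guarantee follows from a union bound. The content of the theorem is the lower bound. No argument that uses only the marginal distributions of the errors can improve on the square root.

\section{Conclusion}

When the wage changes of movers are biased by a bounded amount, one can still report a single number for each firm and lose little relative to estimating each pair separately. Some loss is unavoidable. With independent Gaussian errors it is of order $(\eps\sigma^2\log K)^{1/3}$, and in general attaining this order requires a nonlinear estimator. We leave two questions open: whether the rate can be attained in polynomial time, and whether it holds for independent sub-Gaussian errors with unknown distributions.

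\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary results}

\noindent{\bf The cell graph.} The matrix $X$ in \eqref{eq:twoway} is the incidence matrix of a connected simple graph. Its $n=2K\ge4$ nodes are the symbols $k^-$ and $k^+$, and each cell $(o,d)$ is an edge from $o^-$ to $d^+$. If nodes $u,v$ are joined by cell $c$ and $x\in\RR^{\cS}$, write $x(u,v):=x_c$ when $u$ is the origin node and $x(u,v):=-x_c$ otherwise. Then $(X\xi)(u,v)=\xi_v-\xi_u$.

A \emph{walk} $W=(v_0,\ldots,v_\ell)$ is a sequence of successively adjacent nodes, and $|W|:=\ell\ge0$ is its length. Its incidence vector $\pi(W)$ is defined by $\pi(W)'x=\sum_{i=1}^\ell x(v_{i-1},v_i)$. The walk is \emph{simple} if its nodes are distinct. It is a \emph{loop at $v$} if $\ell\ge2$, $v_0=v_\ell=v$, and $v_0,\ldots,v_{\ell-1}$ are distinct. Going out and back along one edge counts as a loop. For simple walks and loops, $\pi(W)$ has entries in $\{0,\pm1\}$, at most $\ell$ of them nonzero. For loops, $\pi(W)\in\ker X'$.

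If $\widehat a_k=\widehat\xi_{k^+}$ for all $k$, then $\widehat a_d-\widehat a_o=(X\widehat\xi)_{od}-(X\widehat\xi)_{oo}$. Hence
\begin{equation}\label{eq:reduce}
R(\widehat a)\le2\max_{c\in\cS}\ \sup_{\xi,b}\ \bigl(E[(X\widehat\xi-X\xi)_c^2]\bigr)^{1/2}.
\end{equation}

The next lemma is a standard greedy construction in the spirit of \citet{ES}.

\begin{lemma}[networks without short cycles]\label{lem:girth}
Let $h,g\ge2$ be integers with $h^g\le K/2$. There is a connected network on $K$ firms with $N_g=|\cE|\ge Kh/4$.
\end{lemma}

\begin{proof}
Take an edge-maximal simple graph on $K$ vertices with degrees at most $h$ and no cycle of length at most $g$. Any two vertices of degree less than $h$ are within distance $g-1$, since otherwise they could be joined. There are thus at most $1+h+\cdots+h^{g-1}\le K/2$ such vertices, and the graph has at least $Kh/4$ edges. Connect its components without creating cycles, and orient each edge arbitrarily.
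\end{proof}

We use the following result only for the upper bound in Theorem~\ref{thm:linear}. It is due to \citet{GNS} and is restated as Lemma~3 in \citet{GHRS}.

\begin{theorem}[localization]\label{thm:local}
Let $X$ be the incidence matrix of a connected graph on $n$ nodes, let $D_w:=\diag(w)$ for positive edge weights $w$, and let $\Pi:=D_w^{1/2}X(X'D_wX)^+X'D_w^{1/2}$. The matrix $|\Pi|$ of absolute values of the entries of $\Pi$ has spectral norm at most $2\log n$.
\end{theorem}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $b\in B$ and put $U:=b+z$. Then $\rho=QU$ and $\rho+\im X=U+\im X$. Since $V$ is a minimum, it suffices to exhibit one good residual $r=U-X\phi$, and $\phi$ may depend on the unobserved $U$. We take $\phi$ to be a soft-maximum version of the usual longest-path potential. Set
\[
s:=\sqrt{(\log n)/H}\ge1,\qquad\theta:=s/\sigma,\qquad\text{so that}\qquad\theta\gamma=9\theta\eps H+10s^2 .
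\]

\step{Step 1: Weights on walks.} Let $w_c:=p_c(\rho)/\sum_{c'}p_{c'}(\rho)$. Write $w_{uv}$ for the weight of the cell joining $u$ and $v$, and let $w_v:=\sum_uw_{uv}$. Then $\sum_vw_v=2$. For a walk $W=(v_0,\ldots,v_\ell)$, define
\[
P(W):=\prod_{i=1}^{\ell}\frac{w_{v_{i-1}v_i}}{w_{v_i}},\qquad
M(W):=P(W)\exp\bigl\{\theta(\pi(W)'U-\gamma\ell)\bigr\}.
\]
Both are multiplicative under concatenation. Summing successively over $v_0,v_1,\ldots,v_{\ell-1}$ gives, for every $v$ and $\ell$,
\begin{equation}\label{eq:sumone}
\sum_{W\text{ ends at }v,\ |W|=\ell}P(W)=1 .
\end{equation}

\step{Step 2: A candidate residual.} Let $Z_v$ be the sum of $M(W)$ over simple walks ending at $v$, including the walk of length zero. Thus $1\le Z_v<\infty$. Let $\Omega_v$ be the sum of $M(W)$ over loops at $v$.

Take a simple walk ending at a neighbor $u$ of $v$, and append $v$. If the walk did not contain $v$, the result is a simple walk ending at $v$. Otherwise the result splits into a simple walk ending at $v$ followed by a loop at $v$. In each case the original walk can be recovered from the result. Hence
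\[
\sum_uZ_u\,\frac{w_{uv}}{w_v}\,e^{\theta(U(u,v)-\gamma)}\le Z_v(1+\Omega_v).
\]
Set $\phi_v:=\theta^{-1}\log Z_v$ and $r:=U-X\phi$, so that $e^{\theta r(u,v)}=e^{\theta U(u,v)}Z_u/Z_v$. Multiply the last display by $w_v/Z_v$ and sum over $v$. Each cell appears in both orientations, so
\[
\sum_cw_c\,e^{\theta(|r_c|-\gamma)}\le2+\sum_vw_v\Omega_v .
\]
Since $x^2\le e^x$ for $x\ge0$, we have $r_c^2\le2\gamma^2+2\theta^{-2}e^{\theta(|r_c|-\gamma)}$. Also $\theta^{-1}\le\sigma$. Therefore
\begin{equation}\label{eq:Vbound}
V(\rho)\le2\gamma^2+2\sigma^2\Bigl(2+\sum_vw_v\Omega_v\Bigr).
\end{equation}

\step{Step 3: A change of measure.} Fix a walk $W$ of length $1\le\ell<2H$ ending at $v$. Let $F(\rho)$ denote either $P(W)$ or $w_vP(W)$. In both cases $F$ is a product of $\ell$ ratios whose numerators and denominators are sums of coordinates of $p(\rho)$. Stability, applied to $\theta f$ and to $-\theta f$, gives
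\[
F(\rho+\theta\Sigma f)\le e^{2\theta\eps\ell\|f\|_1}F(\rho)\qquad\text{for all }f\in\ker X'.
\]
Tilting the law of $z$ by $e^{\theta f'z}$ shifts $z$ by $\theta\Sigma f$. It shifts $\rho$ by the same vector, because $Q\Sigma f=\Sigma f$. Thus, for deterministic $f\in\ker X'$,
\[
E\bigl[F(\rho)e^{\theta f'z}\bigr]=e^{\theta^2f'\Sigma f/2}E\bigl[F(\rho+\theta\Sigma f)\bigr]
\le\exp\bigl\{\tfrac12\theta^2f'\Sigma f+2\theta\eps\ell\|f\|_1\bigr\}E[F(\rho)].
\]
If in addition $\|f\|_1\le2\ell$ and $\|f\|_2^2\le4\ell$, the last exponent is at most $2s^2\ell+8\theta\eps H\ell$. Using the value of $\theta\gamma$, we obtain for such $f$ that
\begin{equation}\label{eq:tilt}
E\bigl[F(\rho)\exp\{\theta(f'z+\eps\ell-\gamma\ell)\}\bigr]\le e^{-8s^2\ell}\,E[F(\rho)] .
\end{equation}

\step{Step 4: Short loops.} Split $\Omega_v=\Omega_v^{\rm short}+\Omega_v^{\rm long}$, where the short loops are those of length less than $2H$. For a short loop $W$ at $v$, apply \eqref{eq:tilt} with $f=\pi(W)$ and $F=w_vP(W)$. Since $\pi(W)'b\le\eps|W|$, this gives $E[w_vM(W)]\le e^{-8s^2|W|}E[w_vP(W)]$. Summing over loops and using \eqref{eq:sumone},
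\begin{equation}\label{eq:short}
E\Bigl[\sum_vw_v\Omega_v^{\rm short}\Bigr]\le2\sum_{\ell\ge2}e^{-8\ell}\le1 .
\end{equation}

\step{Step 5: Long loops.} Let $A$ be the sum of $M(W)$ over all simple walks with $H\le|W|<2H$. A long loop has length $kH+j$ with $k\ge2$ and $0\le j<H$. Cut it into $k-1$ pieces of length $H$ followed by one piece of length $H+j$. Each piece is shorter than the loop and hence simple, and the pieces determine the loop. Consequently
\begin{equation}\label{eq:long}
A\le\tfrac12\quad\Longrightarrow\quad\Omega_v^{\rm long}\le\sum_{k\ge2}A^k\le\tfrac12\quad\text{for all }v.
\end{equation}

To bound $A$, fix a shortest walk $W_{uv}$ for each ordered pair of distinct nodes at distance less than $2H$. Let $G$ be the event that $\pi(W_{uv})'z\le4\sigma\sqrt{H\log n}$ for all these pairs. By independence, each $\pi(W_{uv})'z$ has variance at most $2H\sigma^2$. Hence $\Pr(G^c)\le n^2\cdot n^{-4}=n^{-2}$.

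Let $W$ be a simple walk from $u$ to $v$ of length $\ell\in[H,2H)$, and put $f:=\pi(W)-\pi(W_{uv})$. Then $f\in\ker X'$. Since $|W_{uv}|\le\ell$, we also have $\|f\|_1\le2\ell$ and $\|f\|_2^2\le4\ell$. On $G$, $\theta\,\pi(W_{uv})'z\le4\log n$, and so
\[
M(W)\le n^4P(W)\exp\{\theta(f'z+\eps\ell-\gamma\ell)\}.
\]
Apply \eqref{eq:tilt} with $F=P(W)$, and sum over $W$ using \eqref{eq:sumone} for each of the $n$ endpoints. Since $s^2H=\log n$,
\[
E[A\,\one_G]\le n^5\sum_{\ell\ge H}e^{-8s^2\ell}\le2n^{-3}.
\]
By Markov's inequality, the event $G_0:=G\cap\{A\le1/2\}$ has $\Pr(G_0^c)\le n^{-2}+4n^{-3}\le2n^{-2}$.

\step{Step 6: Conclusion.} By \eqref{eq:Vbound}, \eqref{eq:short} and \eqref{eq:long}, $E[V\one_{G_0}]\le2\gamma^2+8\sigma^2$. Off $G_0$, the residual $r=U$ gives $V\le2\eps^2+2\|z\|_\infty^2$. There are at most $n^2/4$ cells, so $E\|z\|_\infty^4\le3\sigma^4n^2/4$. The Cauchy--Schwarz inequality then yields $E[V\one_{G_0^c}]\le2\eps^2+3\sigma^2$. Since $\gamma\ge9\eps+10\sigma$, the two bounds sum to at most $3\gamma^2$.
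\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
We use a least favorable prior in the classical way \citep{Wald}. Write $E_b$ for expectation under bias $b$.

\step{Step 1: Choice of $H$.} Let $\Xi_n:=(\eps\sigma^2\log n)^{1/3}$. Let $H_1$ be the point of $[1,\log n]$ closest to $(\sigma^2\eps^{-2}\log n)^{1/3}$, with $H_1:=\log n$ if $\eps=0$. Take $H:=\lfloor H_1\rfloor\ge H_1/2$. Then
\[
\eps H\le\max\{\eps,\Xi_n\},\qquad\sigma\sqrt{(\log n)/H}\le\sqrt2\max\{\sigma,\Xi_n\}.
\]
Since $\log n\le2\log K$, it follows that $\gamma\le24(\eps+\sigma+\Xi_n)\le31\Psi$.

\step{Step 2: Every prior has small Bayes risk.} We have $Q^2=Q$ and $Q'\Sigma^{-1}=\Sigma^{-1}Q$. The density of $N(Qb,\Sigma)$ relative to $N(0,\Sigma)$ at a point $x$ is therefore $\Lambda_b(Qx)$. As $\rho=Q(Qb+z)$, this confirms that $\Lambda_b$ is the density of $\rho$. Moreover $\Lambda_b(\rho+\Sigma f)=e^{b'f}\Lambda_b(\rho)$, so $p^\nu$ is stable for every $\nu$ in Definition~\ref{def:twostep}. Define
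\begin{equation}\label{eq:J}
\Phi(p,\rho):=\min_{r\in\rho+\im X}\sum_cp_cr_c^2,\qquad J(\nu):=E_0\bigl[\Phi(p^\nu(\rho),\rho)\bigr].
\end{equation}
With $V$ computed from $p^\nu$, Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:Jbound}
J(\nu)=E_0\Bigl[V(\rho)\sum_cp_c^\nu(\rho)\Bigr]=\int E_b[V(\rho)]\,d\nu(c,b)\le3\gamma^2 .
\end{equation}

\step{Step 3: A least favorable prior.} Let $\nu_0$ be uniform on $\cS\times\{0\}$. Let $\mathcal N$ consist of the measures $(\nu_0+\mu)/2$, where $\mu$ is a probability measure on $\cS\times B$. This set is convex and weakly compact. For each $\rho$, the map $\nu\mapsto\Phi(p^\nu(\rho),\rho)$ is weakly continuous on $\mathcal N$. It is bounded by $\|\rho\|_\infty^2\exp(\eps\|\Sigma^{-1}\rho\|_1)$, which is integrable. Hence $J$ is continuous and has a maximizer $\nu\in\mathcal N$. Let $r=r(\rho)$ be the minimizer in $\Phi(p^\nu(\rho),\rho)$.

Fix a cell $c_0$ and $b\in B$. Let $\bar\nu\in\mathcal N$ be the average of $\nu_0$ and the point mass at $(c_0,b)$, and write $p:=p^\nu(\rho)$ and $\bar p:=p^{\bar\nu}(\rho)$. The function $\Phi(\cdot,\rho)$ is concave. At positive weights its minimizer is unique and smooth in the weights, so its gradient at $p$ is $(r_c^2)_c$. Thus, as $\lambda\downarrow0$,
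\[
\frac{\Phi(p+\lambda(\bar p-p),\rho)-\Phi(p,\rho)}{\lambda}\ \uparrow\ \sum_c(\bar p_c-p_c)r_c^2 .
\]
For $\lambda\in(0,1]$ the left side is integrable, and its $E_0$-mean is nonpositive because $\nu$ maximizes $J$. Monotone convergence gives $E_0[\sum_c\bar p_cr_c^2]\le J(\nu)$. Since $\bar p_{c_0}\ge\Lambda_b/2$, \eqref{eq:Jbound} implies
\[
E_b[r_{c_0}^2]\le6\gamma^2\qquad\text{for all }c_0\in\cS,\ b\in B.
\]

\step{Step 4: The risk.} Since $y+\im X=\rho+\im X$, the second-step residual $y-X\widehat\xi$ equals $r$. Hence $X\widehat\xi-X\xi=b+z-r$. Each coordinate has root mean square at most $\eps+\sigma+\sqrt6\,\gamma\le3\gamma$. By \eqref{eq:reduce}, $R(\widehat a^\nu)\le6\gamma\le200\,\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
For part (i), let $\Gamma$ be the minimum in the statement, and let $\mathcal F$ be the set of moves counted by $N_g$. We may assume that $N_g\ge1$ and that $R:=R(\widehat a)$ is finite.

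\step{Step 1: Alternatives that change one cell.} Fix $e=(o,d)\in\mathcal F$. For finite $g$, let $\varphi^e_k$ be the smaller of $g$ and the distance from $o$ to $k$ after $e$ is deleted. Then
\begin{equation}\label{eq:cone}
(\DD\varphi^e)_e=g,\qquad|(\DD\varphi^e)_{e'}|\le1\quad\text{for }e'\ne e .
\end{equation}
Put $a^e:=(\Gamma/g)\varphi^e$. For $g=\infty$, let $a^e$ equal $\Gamma$ on the firms that deleting $e$ separates from $o$, and zero elsewhere. In both cases $(\DD a^e)_e=\Gamma$, and the other entries of $\DD a^e$ are at most $\eps$ in absolute value.

Take $t=0$, $a=\pm a^e$, $b_e=0$, and $b_{e'}=-(\DD a)_{e'}$ for the other moves. Under these parameters $y_e$ has mean $\pm\Gamma$ and all other cells have mean zero. The likelihood ratio relative to $(t,a,b)=0$ is $L_e^\pm:=\exp(\pm\Gamma y_e/\sigma^2-\Gamma^2/(2\sigma^2))$.

\step{Step 2: A dimension count.} Let $E_0$ denote expectation at $(t,a,b)=0$. For $e\in\mathcal F$, let $T_e:=(\DD\widehat a)_e$ and $\eta_e:=L_e^+-L_e^-$. The definition of $R$ gives
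\[
E_0[T_e^2]\le R^2,\qquad E_0[T_e\eta_e]\ge2(\Gamma-R).
\]
Under $E_0$ the $\eta_e$ are independent, with mean zero and variance $4\sinh(\Gamma^2/\sigma^2)$. This variance is at most $4N_g/(K-1)$, because $\sinh\log(1+x)\le x$ for $x\ge0$. The vector $T$ lies in a fixed subspace of $\RR^{\mathcal F}$ of dimension at most $K-1$. If $\bar\eta$ is the orthogonal projection of $\eta$ on that subspace, then $E_0\|\bar\eta\|_2^2\le4N_g$. Hence
\[
2N_g(\Gamma-R)\le E_0[T'\eta]=E_0[T'\bar\eta]\le(N_gR^2)^{1/2}(4N_g)^{1/2}=2N_gR,
\]
and $R\ge\Gamma/2$. This proves (i).

\step{Step 3: The upper bounds.} For the first bound in (ii), let $\widehat a_k$ be the signed sum of sample DIDs along a shortest path from firm $1$ to firm $k$. By Minkowski's inequality, the risk is at most $2(\eps^2+2\sigma^2)^{1/2}\max_{j,k}\dist(j,k)$.

For the second bound, put $\theta:=\sigma^{-1}\sqrt{\log(2\Delta)}$ and $\kappa:=\eps+\frac32\theta\sigma^2$. For each cell $c$, let $m_c$ be the largest value of $(|\pi(W)'y|-\kappa|W|)_+$ over loops $W$ that use $c$. The cell graph has degrees at most $\Delta+1$. Up to rotation and reversal, at most $\Delta^\ell$ loops of length $\ell$ therefore use $c$. Since $\pi(W)'y=\pi(W)'(b+z)$,
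\[
E[e^{\theta m_c}]\le1+2\sum_{\ell\ge2}\Delta^\ell e^{\ell(\theta\eps+\theta^2\sigma^2/2-\theta\kappa)}=1+2\sum_{\ell\ge2}2^{-\ell}=2 .
\]
Thus $E[m_c^2]\le2\theta^{-2}\le4\sigma^2$.

Give the step $(u,v)$ along cell $c$ the cost $y(u,v)+\kappa+m_c$. Every loop has nonnegative cost, so the least cost $\widehat\xi_v$ of a walk from a fixed node to $v$ is finite. These least costs satisfy $|(X\widehat\xi)_c-y_c|\le\kappa+m_c$ for every cell. By \eqref{eq:reduce}, the resulting estimator has risk at most $2(\eps+\sigma+\kappa+2\sigma)\le4\eps+11\sigma\sqrt{\log(2\Delta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:attain}. For the lower bound, take $\Sigma=\sigma^2I$. On a tree, \eqref{eq:benchmark} and Proposition~\ref{prop:network}(i) with $g=\infty$ give
\begin{equation}\label{eq:trivial}
R_K(\eps,\sigma)\ge\max\{\eps,\ 0.4\,\sigma\}.
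\end{equation}
Let $\Xi:=(\eps\sigma^2\log K)^{1/3}$. If $\Xi\le4\max\{\eps,\sigma\}$, then $\Psi\le6\max\{\eps,\sigma\}$, and \eqref{eq:trivial} proves the claim.

Otherwise $\eps>0$, $\Xi/\eps>4$ and $S:=\Xi^2/\sigma^2>16$, and we have $\log K=S\,\Xi/\eps$. Take $g:=\lfloor\Xi/\eps\rfloor$ and $h:=\lfloor e^{S/2}\rfloor$. Then $h^g\le\sqrt K\le K/2$, so Lemma~\ref{lem:girth} applies. On the resulting network,
\[
g\eps\ge\Xi/2,\qquad1+N_g/(K-1)\ge e^{S/2}/4\ge e^{S/4}.
\]
Proposition~\ref{prop:network}(i) gives $R_K(\eps,\sigma)\ge\Xi/4\ge\Psi/6$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:variants}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For the upper bound we follow \citet{GHRS} in combining Theorem~\ref{thm:local} with Brouwer's theorem, and we add a variance term.

\step{Step 1: Upper bound.} Let $w$ be a positive probability vector on $\cS$. The weighted least squares fit of \eqref{eq:twoway} is $Ay$, where $A:=D_w^{-1/2}\Pi D_w^{1/2}$. Its error is $A(b+z)$, so its mean squared error in cell $c$ is at most
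\[
F_c(w):=\eps^2\Bigl(\sum_{c'}|A_{cc'}|\Bigr)^2+\sigma^2\sum_{c'}A_{cc'}^2 .
\]
Because $\Pi$ is an orthogonal projection, Theorem~\ref{thm:local} gives
\[
\sum_cw_cF_c(w)=\eps^2\bigl\||\Pi|\sqrt w\bigr\|_2^2+\sigma^2\sum_cw_c\Pi_{cc}\le\bar F:=4\eps^2\log^2n+\sigma^2 .
\]
It follows that
\[
w\mapsto\Bigl(\frac{w_cF_c(w)}{2\bar F}+\frac1{|\cS|}\Bigl\{1-\sum_{c'}\frac{w_{c'}F_{c'}(w)}{2\bar F}\Bigr\}\Bigr)_{c\in\cS}
\]
maps the set of probability vectors with all entries at least $1/(2|\cS|)$ continuously into itself. At a fixed point, $F_c(w)\le2\bar F$ for every $c$. By \eqref{eq:reduce}, the risk is at most $2(2\bar F)^{1/2}\le12(\sigma+\eps\log K)$.

\step{Step 2: Lower bound.} By \eqref{eq:trivial}, it suffices to show that $R_K^{\rm lin}\ge\eps(\log K)/7$. For $K<128$ this also follows from \eqref{eq:trivial}. For $K\ge128$, apply Lemma~\ref{lem:girth} with $h=8$ and $g=\lfloor\log_8(K/2)\rfloor\ge2$. Then $|\cE|\ge2K$ and $\log K\le(3g+4)\log2\le3.5g$.

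Set $t=0$ and regard $b$ as a vector on $\cE$. A linear estimator satisfies $E[\DD\widehat a]=c_0+A(\DD a+b)$ for a constant vector $c_0$ and a matrix $A$ with columns in $\im\DD$. Finite risk requires $A\DD=\DD$. So $A$ is a projection onto $\im\DD$ and has trace $K-1$. Some move $e$ therefore has $A_{ee}\le1/2$. Row $e$ of the identity $A\DD\varphi^e=\DD\varphi^e$, together with \eqref{eq:cone}, gives $\sum_{e'\ne e}|A_{ee'}|\ge g/2$. The worst-case bias at $e$ is then at least $\eps g/2\ge\eps(\log K)/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
The lower bound uses a hierarchical diamond lattice, a graph familiar from work on directed polymers \citep{DG}.

\step{Step 1: Upper bound.} Let $\widehat a$ be the minimizer of smallest Euclidean norm, and let $Z:=\max_{(o,d)\in\cE}|z_{od}-z_{oo}|$. The true $a$ has objective value at most $\eps+Z$, so $\|\DD(\widehat a-a)\|_\infty\le2(\eps+Z)$. The maximum defining $Z$ involves at most $K^2$ centered Gaussian variables, each with variance at most $4\sigma^2$. Hence $E[\exp\{Z^2/(16\sigma^2)\}]\le\sqrt2K^2$. Jensen's inequality gives $E[Z^2]\le40\sigma^2\log K$, and the bound follows.

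\step{Step 2: The design.} Let $m$ be the largest integer with $(2m^3)^m<K$. Put $\delta:=\sigma/\sqrt m$ and $\mu:=\sqrt{\log m}$. Choose $K_0$ so that $K\ge K_0$ implies $m\ge2$, $\log K\le4m\log m$ and $2\mu\delta\le\eps$.

Start from one \emph{link} $(1,2)$ of level $0$. For $i<m$, replace each link $(j,k)$ of level $i$ by $m^3$ \emph{branches}. Each branch consists of a new firm $v$ and two links $(j,v)$ and $(v,k)$ of level $i+1$. The $(2m^3)^m$ links of level $m$ are supported moves. They involve at most $K$ firms. Attach each remaining firm to firm $1$ by a single move.

For a link or branch $\lambda$, let $\one_\lambda\in\RR^{\cE}$ be the indicator of the moves that descend from it. On the moves of level $m$, let
\[
z:=\delta\sum_\beta\zeta_\beta\one_\beta,
\]
where the sum is over all branches and the $\zeta_\beta$ are independent standard normal variables. Each such move descends from $m$ branches, so its variance is $\sigma^2$. Give the remaining cells independent $N(0,\sigma^2)$ errors.

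\step{Step 3: A distribution for each link.} Suppose a branch consists of the links $\lambda'=(j,v)$ and $\lambda''=(v,k)$. We claim that $\one_{\lambda'}-\one_{\lambda''}\in\im\DD$. Every move of level $m$ raises $\dist(1,\cdot)$ by one. The vector that equals $\dist(1,\cdot)-\dist(1,j)$ on the firms of $\lambda'$, equals $\dist(1,k)-\dist(1,\cdot)$ on the firms of $\lambda''$, and vanishes elsewhere therefore has the required differences.

Let $\lambda$ be a link of level $i$, and let $\beta_1,\ldots,\beta_i$ be the nested branches that contain it. Write $\lambda_l$ for the link of $\beta_l$ that contains or equals $\lambda$, and $\bar\lambda_l$ for the other link of $\beta_l$. Let $P_\lambda$ be the law obtained from $y=z$ by giving $\zeta_{\beta_1},\ldots,\zeta_{\beta_i}$ mean $\mu$. Under $P_\lambda$, the mean of the mover cells is
\[
\mu\delta\sum_{l\le i}\one_{\beta_l}
=\underbrace{\mu\delta\sum_{l\le i}(\one_{\lambda_l}-\one_{\bar\lambda_l})}_{\DD a}
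+\underbrace{2\mu\delta\sum_{l\le i}\one_{\bar\lambda_l}}_{b}.
\]
The vectors $\one_{\bar\lambda_l}$ have disjoint supports, so $\|b\|_\infty\le\eps$. Thus $P_\lambda$ belongs to the model, with $t=0$.

On the moves descending from $\lambda=(j,k)$ we have $\DD a=i\mu\delta$, and a chain of $2^{m-i}$ of these moves leads from $j$ to $k$. Take any estimator with finite risk $R$, and define $T_\lambda:=2^{i-m}(\widehat a_k-\widehat a_j)$. By Minkowski's inequality,
\begin{equation}\label{eq:link}
E_\lambda\bigl[(T_\lambda-i\mu\delta)^2\bigr]\le R^2 .
\end{equation}

\step{Step 4: Descending the levels.} Let $\lambda$ have level $i<m$. The two links $\lambda',\lambda''$ of any branch that replaces $\lambda$ satisfy $P_{\lambda'}=P_{\lambda''}$ and $T_\lambda=(T_{\lambda'}+T_{\lambda''})/2$. The average of $E_{\lambda'}[T_{\lambda'}]$ over the $2m^3$ links that replace $\lambda$ therefore equals $E_\lambda[T_\lambda L]$, where
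\[
L:=m^{-3}\sum_{\beta\text{ replacing }\lambda}e^{\mu\zeta_\beta-\mu^2/2}.
\]
Under $P_\lambda$, the variable $L$ has mean one and variance $(e^{\mu^2}-1)/m^3\le m^{-2}$. By \eqref{eq:link} and the Cauchy--Schwarz inequality, one of the links $\lambda'$ replacing $\lambda$ has $E_{\lambda'}[T_{\lambda'}]\le E_\lambda[T_\lambda]+R/m$.

At level $0$, \eqref{eq:link} gives $E_\lambda[T_\lambda]\le R$. After $m$ steps we thus reach a move $\lambda$ with $E_\lambda[T_\lambda]\le2R$. At level $m$, however, \eqref{eq:link} gives $E_\lambda[T_\lambda]\ge m\mu\delta-R$. Hence
\[
R\ge\tfrac13\,m\mu\delta=\tfrac13\,\sigma\sqrt{m\log m}\ge\tfrac16\,\sigma\sqrt{\log K}.\qedhere
\]
\end{proof}

\end{document}
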